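# A LIMIT LEMMA WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn proved that, on a class of sets that is compact in the Stone topology, an arithmetical sentence is learnable by a continuous functional just when it is $\Delta_2$. We prove this equivalence for every class, and for any finite number of limits, under a suitable numbering of the basic facts. We also prove a converse to Terwijn's theorem. Both results rest on a characterization of the hierarchies that occur as the arithmetical hierarchy on a class.

**§1. Introduction.** A learner that finds the truth value of a sentence in the limit may use noncomputable information, so it need not yield a simple definition of what it learns. Osherson, Stob, and Weinstein [12] showed that over the countable models of a first order theory it nevertheless does: the learnable sentences are the $\Delta_2$-sentences. Terwijn [17] obtained the same conclusion for classes of sets of natural numbers under a compactness hypothesis. In this paper we remove that hypothesis. We first recall the setting and the earlier results.

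Let $\mathcal L$ be the language of arithmetic with an extra unary predicate. Its sentences define subsets of $2^\omega$. We write $\Sigma_0$ for the clopen classes, which are those defined by quantifier-free sentences, and $\Sigma_n$ for the classes defined by $\Sigma_n$-sentences. The relativization to an oracle $Z$ is $\Sigma_n^Z$, and $\boldsymbol\Sigma_n=\bigcup_Z\Sigma_n^Z$. The *Stone topology* is generated by the arithmetical classes. Topological terms refer to the Cantor topology unless we say otherwise.

Let $\mathcal A\subseteq2^\omega$ and $n\ge1$. A sentence, or any other property of sets, is *$n$-learnable* on $\mathcal A$ if there is a continuous $\Phi:\mathcal A\times\omega^n\to\omega$ such that, for every $A\in\mathcal A$, its truth value at $A$ is
$$\lim_{s_1}\cdots\lim_{s_n}\Phi(A,s_1,\dots,s_n).$$
For $n=1$ we say *learnable*. In counting mind changes we allow an initial conjecture "?" that is not counted. A sentence is $\Delta_n$ *on* $\mathcal A$ if it is equivalent on $\mathcal A$ both to a $\Sigma_n$-sentence and to a $\Pi_n$-sentence. We say that $\mathcal A$ has the *limit property* if the sentences learnable on $\mathcal A$ are exactly those that are $\Delta_2$ on $\mathcal A$.

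PROPOSITION 1.1. (Terwijn [17, Proposition 3.2]) *On any class, a sentence is $\Delta_2$ if and only if a total recursive functional learns it.*

THEOREM 1.2. (Terwijn [17, Theorem 3.3]) *Every Stone compact class has the limit property.*

Terwijn also constructed a discrete class without the limit property [17, Proposition 3.5]. The hypothesis of Theorem 1.2 is, however, very strong. As we show in section 3, it makes every sentence equivalent to a quantifier-free one.

The power of oracles in this kind of learning was studied by Gasarch et al. [3] and Stephan [16]. For the models of a first order theory, the theorem of [12] has counterparts at all finite levels, due to Keisler [6]; see also [1, 4]. For subsets of $2^\omega$, the strongest earlier result we know of that needs no compactness is the following.

THEOREM 1.3. (Louveau [7]) *If a $\boldsymbol\Sigma_n$ class separates one $\Sigma^1_1$ class from another, then so does a $\Sigma_n^Z$ class for some hyperarithmetical $Z$.*

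This concerns only $\Sigma^1_1$ classes, and the definitions it gives contain a parameter. Adding the parameter to the data does not produce the limit property, because it also creates new sentences. For example, on $\{Z\oplus A:A\in2^\omega\}$ the sentence "$A\ne\emptyset$ and $\min A\in Z''$" is learnable but not $\Delta_2$, whatever $Z$ is.

We shall change only the order in which the data are listed. A *numbering* is a bijection $\nu$ from $\omega$ onto the quantifier-free sentences. Put
$$A^\nu=\{m:A\models\nu(m)\},\qquad \mathcal A^\nu=\{A^\nu:A\in\mathcal A\}.$$
Thus $A^\nu$ is the diagram of $A$. The map $A\mapsto A^\nu$ is a homeomorphic embedding, so it has no effect on which subclasses are learnable. Let $\Sigma_n(\mathcal A)$ consist of the traces on $\mathcal A$ of the $\Sigma_n$ classes, and let $\Sigma_n(\mathcal A,\nu)$ consist of the classes $\{A\in\mathcal A:A^\nu\in C\}$ with $C\in\Sigma_n$. We call $\nu$

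- *faithful* on $\mathcal A$ if $\Sigma_n(\mathcal A)\subseteq\Sigma_n(\mathcal A,\nu)$ for all $n$,
- *conservative* on $\mathcal A$ if $\bigcup_n\Sigma_n(\mathcal A)=\bigcup_n\Sigma_n(\mathcal A,\nu)$.

So under a faithful numbering every sentence remains expressible at its old level. If $\nu$ is recursive, the two hierarchies coincide. Our main result is the following.

THEOREM 1.4. *Let $\mathcal A\subseteq2^\omega$ be any nonempty class.*

(a) *There is a faithful numbering $\nu$ such that for every sentence $\varphi$ and every $n\ge1$ the following are equivalent:*

  (i) *$\varphi$ is $n$-learnable on $\mathcal A^\nu$,*

  (ii) *$\varphi$ is $n$-learnable on $\mathcal A^\nu$ by a total recursive functional,*

  (iii) *$\varphi$ is $\Delta_{n+1}$ on $\mathcal A^\nu$.*

*Moreover, for every $k\in\omega$, a sentence learnable on $\mathcal A^\nu$ with at most $k$ mind changes has a recursive learner with the same bound.*

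(b) *If $\mathcal A$ is locally compact in the Stone topology, then $\mathcal A^\nu$ has the limit property for some conservative $\nu$.*

(c) *If $\mathcal A$ is closed, then $\mathcal A^\nu$ has the limit property for every conservative $\nu$ if and only if $\mathcal A$ is Stone compact.*

Stone compact classes are closed, so Theorem 1.2 is the "if" half of (c) for recursive $\nu$. The numbering in (a) depends on $\mathcal A$, and in general it is neither recursive nor conservative. We show that all three features are unavoidable.

In section 2 we determine which sequences of lattices occur as the arithmetical hierarchy on a class. In section 3 we derive Theorem 1.4 and discuss its sharpness. We also show there that, for the usual presentation of the data, no analytic condition on closed classes is equivalent to the limit property.

**§2. A representation theorem.** We begin by listing the evident properties of the arithmetical hierarchy.

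DEFINITION 2.1. A *hierarchy* on a nonempty set $X$ is a sequence $(\mathcal S_n)_{n\in\omega}$ of families of subsets of $X$ such that:

(H1) Each $\mathcal S_n$ contains $\emptyset$ and $X$ and is closed under finite unions and intersections, and $\mathcal S_0$ is closed under complements.

(H2) The members of $\mathcal S_n$ and their complements belong to $\mathcal S_{n+1}$.

(H3) Every member of $\mathcal S_{n+1}$ is a union of complements of members of $\mathcal S_n$.

(H4) (Reduction) For $U,V\in\mathcal S_n$ there are disjoint $U'\subseteq U$ and $V'\subseteq V$ in $\mathcal S_n$ with $U'\cup V'=U\cup V$.

The hierarchy is *countable* if every $\mathcal S_n$ is countable.

By induction, any finite family in $\mathcal S_n$ can be reduced to a disjoint family with the same union. The sequences $(\Sigma_n)$, $(\Sigma_n^Z)$ and $(\boldsymbol\Sigma_n)$ are hierarchies on $2^\omega$.

THEOREM 2.2. *A sequence $(\mathcal S_n)$ is a countable hierarchy on $X$ if and only if there is a map $h:X\to2^\omega$ such that*
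$$\mathcal S_n=\{h^{-1}(C):C\in\Sigma_n\}\qquad\text{for all }n.$$
*The map can be chosen so that each member of $\mathcal S_0$ equals $\{x:m\in h(x)\}$ for infinitely many $m$.*

The "if" part is clear, since (H1)–(H4) are preserved by taking preimages. The rest of this section proves the converse.

The nearest earlier result we know of is due to Cenzer and Nies [2]. They realized every finite distributive lattice with the dual reduction property as the lattice of $\Pi^0_1$ subclasses of a $\Pi^0_1$ class, modulo finite differences. Our proof borrows three ideas. Sequences of lattices with reduction, and their analysis by iterated finite trees, come from Selivanov's fine hierarchy [14, 15]. Lemma 2.4 is an abstract version of the true stage approximation of a jump, cf. Montalbán [11]. Dividing the moves of a game between two strategies that are played against each other, as in Lemma 2.8, is the method of Marks [8, 9].

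A *list* is a finite or infinite sequence of natural numbers without repetitions. Let $L_s$ be the finite set of lists with entries below $s$. We write $\sqsubseteq$ for the initial segment relation, and $\sigma|s$ for the result of deleting from $\sigma$ all entries $\ge s$. A map $\lambda$ from $X$ to $L_s$ or to $2^s$ is an *$\mathcal S_n$-map* if $\{x:\sigma\sqsubseteq\lambda(x)\}\in\mathcal S_n$ for all $\sigma$. The fibres of such a map are Boolean combinations of members of $\mathcal S_n$, so they belong to $\mathcal S_{n+1}$.

LEMMA 2.3. *Let $(\mathcal S_n)$ be a hierarchy, and let $V_\sigma\in\mathcal S_n$ for each nonempty $\sigma\in L_s$. There is an $\mathcal S_n$-map $\lambda:X\to L_s$ such that $x\in V_\sigma$ for all nonempty $\sigma\sqsubseteq\lambda(x)$, and $x\notin V_\sigma$ for all immediate extensions $\sigma\in L_s$ of $\lambda(x)$.*

PROOF. Put $X_\emptyset=X$. Given $X_\sigma$, reduce the sets $X_\sigma\cap V_{\sigma i}$, for $\sigma i\in L_s$, to disjoint sets $X_{\sigma i}\in\mathcal S_n$. Let $\lambda(x)$ be the longest $\sigma$ with $x\in X_\sigma$. Then $\sigma\sqsubseteq\lambda(x)$ if and only if $x\in X_\sigma$, and the lemma follows. ⊣

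Now fix a countable hierarchy on $X$. Enumerate $\mathcal S_n$ as $(E_{n,i})_{i\in\omega}$, with every member repeated infinitely often. Put $d_n(x)=\{i:x\in E_{n,i}\}$, regarded as an element of $2^\omega$.

LEMMA 2.4. *Let $n\ge1$. There are lists $J_n(x)$ enumerating $d_n(x)$, and a $\sqsubseteq$-monotone map $\gamma_n$ on binary strings with $\gamma_n(w)\in L_{|w|}$, such that each map $x\mapsto J_n(x)|s$ is an $\mathcal S_n$-map and*
$$J_n(x)=\bigcup_t\gamma_n(d_{n-1}(x){\restriction}t).$$

PROOF. Write $E_i$ for $E_{n,i}$, and let $[x]_t=\{x':d_{n-1}(x'){\restriction}t=d_{n-1}(x){\restriction}t\}$. For each $t$ these cells partition $X$ into finitely many members of $\mathcal S_n$. By (H3),
$$x\in U\in\mathcal S_n\ \Longrightarrow\ [x]_t\subseteq U\text{ for all large }t.\tag{1}$$

We define $\mathcal S_n$-maps $j_s:X\to L_s$ such that $j_s(x)$ lists the elements of $d_n(x)$ below $s$. Let $j_0(x)$ be empty. Given $j_s$, obtain $j_{s+1}$ from Lemma 2.3, using the sets
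$$V_{\sigma i}=\{x:(\sigma|s)i\sqsubseteq j_s(x)\}\qquad(i<s),$$
$$V_{\sigma s}=\{x\in E_s:\sigma\text{ contains every }i<s\text{ with }[x]_s\subseteq E_i\}.$$
The first family ensures that $j_{s+1}(x)|s=j_s(x)$. The second then ensures that $s$ occurs in $j_{s+1}(x)$ just when $x\in E_s$, and that it occurs after every $i<s$ with $[x]_s\subseteq E_i$.

The lists $j_s(x)$ thus cohere to a linear order of $d_n(x)$. Since the cells decrease,
$$i<s,\ \ x'\in[x]_s\subseteq E_i\ \Longrightarrow\ \text{all predecessors of }i\text{ in }d_n(x')\text{ are below }s.\tag{2}$$
By (1) and (2), every element has finitely many predecessors. So the order is a list $J_n(x)$, and $J_n(x)|s=j_s(x)$.

If $w\sqsubset d_{n-1}(x)$ for some $x$, let $\gamma_n(w)$ be the longest member of $L_{|w|}$ that is an initial segment of $J_n(x)$ for all such $x$. For any other $w$, use the value at the longest initial segment of $w$ of this kind. Then $\gamma_n$ is monotone.

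It remains to show that each nonempty finite $\sigma\sqsubseteq J_n(x)$ is reached. Let $i$ be its last entry, and choose $s>i$ with $[x]_s\subseteq E_i$. The set $U=\{x'\in[x]_s:\sigma\sqsubseteq j_s(x')\}$ belongs to $\mathcal S_n$. By (2), it contains $x$, and $\sigma\sqsubseteq J_n(x')$ for all $x'\in U$. By (1), $\sigma\sqsubseteq\gamma_n(d_{n-1}(x){\restriction}t)$ for large $t$. ⊣

We use these lists to approximate the hierarchy by finite sets. Let $P_s$ consist of the sequences $a=(a_n)_{n\in\omega}$ such that

- $a_0\in2^s$,
- $a_n\in L_s$ and $\gamma_n(\bar a_{n-1})\sqsubseteq a_n$ for $1\le n\le s$,
- $a_n$ is empty for $n>s$.

Here $\bar a_0=a_0$, and for $n\ge1$ the string $\bar a_n\in2^s$ is the characteristic string of the set of entries of $a_n$. For $a\in P_t$ and $s\le t$, put
$$a|s=(a_0{\restriction}s,\ a_1|s,\dots,a_s|s,\ \emptyset,\dots).$$
This belongs to $P_s$, because for $1\le n\le s$ the list $\gamma_n(\bar a_{n-1}{\restriction}s)$ is an initial segment of $a_n$ with entries below $s$. For the same reason,
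$$\alpha^s(x)=(d_0(x){\restriction}s,\ J_1(x)|s,\dots,J_s(x)|s,\ \emptyset,\dots)$$
belongs to $P_s$. Clearly $\alpha^t(x)|s=\alpha^s(x)$.

Write $a\le_nb$ if $a_m=b_m$ for all $m<n$ and $a_n\sqsubseteq b_n$. A map $f$ into $P_s$ is *admissible* for a hierarchy if its $n$-th coordinate $f_n$ is an $\mathcal S_n$-map for every $n$. In that case the preimage of a $\le_n$-upward closed set belongs to $\mathcal S_n$. The maps $\alpha^s$ are admissible for our fixed hierarchy.

We call a map $f:2^\omega\to P_s$ *effective* if it is admissible for $(\Sigma_n)$. We call it a *target* if it is admissible for $(\boldsymbol\Sigma_n)$ and $f_0$ is constant. In a join $u\oplus z$ the bits of $z$ occupy the odd positions, so $(u\oplus z)(m)$ depends only on $u$ and $z{\restriction}m$.

LEMMA 2.5. *There is an effective $\mu^s:2^\omega\to P_s$ with $\mu^s_0(y)=y{\restriction}s$ such that, for every target $f:2^\omega\to P_s$, there is $u\in2^\omega$ with*
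$$\mu^s(f_0{}^\frown(u\oplus z))=f(z)\qquad\text{for all }z.$$

PROOF. For $n\ge1$, fix a $\Sigma_n$ subset $H_n$ of $2^\omega\times2^\omega$ whose sections are all the $\boldsymbol\Sigma_n$ classes. Regard $u$ as a join of sets $u^{n,\sigma}$, for $1\le n\le s$ and $\sigma\in L_s$, and put
$$V_{n,\sigma}=\{w^\frown(u\oplus z):w\in2^s,\ (u^{n,\sigma},z)\in H_n\}.$$
For each $n$, Lemma 2.3 turns these classes into a $\Sigma_n$-map $\lambda_n$. We define the coordinates of $\mu^s$ in turn. Given $\gamma=\gamma_n(\overline{\mu^s_{n-1}(y)})$, let $\mu^s_n(y)=\lambda_n(y)$ if $\gamma\sqsubseteq\lambda_n(y)$, and let $\mu^s_n(y)=\gamma$ otherwise. Then $\mu^s(y)\in P_s$. On each fibre of $\mu^s_{n-1}$, the condition $\sigma\sqsubseteq\mu^s_n(y)$ is either constant or equivalent to $\sigma\sqsubseteq\lambda_n(y)$. Hence $\mu^s$ is effective.

Given $f$, choose $u^{n,\sigma}$ so that its section of $H_n$ is $\{z:\sigma\sqsubseteq f_n(z)\}$. For $y=f_0{}^\frown(u\oplus z)$, Lemma 2.3 gives $\lambda_n(y)=f_n(z)$. Since $f(z)\in P_s$, induction on $n$ gives $\mu^s_n(y)=f_n(z)$. ⊣

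LEMMA 2.6. *Let $f,g:2^\omega\to P_s$ be targets and let $a\in P_s$. There is a target $k$ such that $k(z)\in\{f(z),g(z)\}$ for all $z$, and $k(z)=a$ only if $f(z)=g(z)=a$.*

PROOF. If $f_0\ne a_0$ take $k=f$, and if $g_0\ne a_0$ take $k=g$. Otherwise, let $Z_n$ be the set of $z$ such that $f_m(z)=g_m(z)=a_m$ for all $m<n$. Then $Z_1=2^\omega$, and $Z_n$ is a Boolean combination of $\boldsymbol\Sigma_{n-1}$ classes. For $1\le n\le s$, reduce the $\boldsymbol\Sigma_n$ classes $\{z:f_n(z)\not\sqsubseteq a_n\}$ and $\{z:g_n(z)\not\sqsubseteq a_n\}$ to $F_n$ and $G_n$.

On $Z_{s+1}$ put $k(z)=a$. For $z\in Z_n\setminus Z_{n+1}$, put $k(z)=f(z)$ if $z\in F_n$, and $k(z)=g(z)$ if $z\in G_n$. In the remaining case, $f_n(z)$ and $g_n(z)$ are both initial segments of $a_n$. We then take whichever of $f(z),g(z)$ has the shorter $n$-th coordinate, preferring $f(z)$ in a tie. In all three cases $k_n(z)\ne a_n$.

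We check that $k_n$ is a $\boldsymbol\Sigma_n$-map. Outside $Z_n$, the choice between $f$ and $g$ is governed by a Boolean combination of $\boldsymbol\Sigma_{n-1}$ classes, so the condition $\sigma\sqsubseteq k_n(z)$ is $\boldsymbol\Sigma_n$ there. Inside $Z_n$, it is equivalent to
$$(z\in F_n\wedge\sigma\sqsubseteq f_n(z))\ \vee\ (z\in G_n\wedge\sigma\sqsubseteq g_n(z))\ \vee\ (\sigma\sqsubseteq f_n(z)\wedge\sigma\sqsubseteq g_n(z)),$$
which is again $\boldsymbol\Sigma_n$. ⊣

The construction will preserve the following fixed point property.

DEFINITION 2.7. Let $R\subseteq\omega$ and $\xi:2^{<\omega}\to2$. We say that $z$ *follows $\xi$ on $R$* if $z(m)=\xi(z{\restriction}m)$ for all $m\in R$. Let $\kappa:2^\omega\to P_s$ be effective. A Borel class $K$ is *$(\kappa,R)$-large* if, for every $\xi$ and every target $f:2^\omega\to P_s$, some $z\in K$ follows $\xi$ on $R$ and satisfies $\kappa(z)=f(z)$.

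LEMMA 2.8. *Let $K$ be $(\kappa,R)$-large, where $\kappa$ maps into $P_s$ and $R$ is infinite and recursive.*

(i) *There are an effective $\kappa':2^\omega\to P_{s+1}$ and an infinite recursive $R'$ such that $\{z\in K:\kappa'(z)|s=\kappa(z)\}$ is $(\kappa',R')$-large. The string $\kappa'_0(z)$ consists of the bits of $z$ at $s+1$ fixed distinct positions.*

(ii) *For every Borel class $C$ there are an infinite recursive $R'$ and a $(\kappa,R')$-large $K'\subseteq K$ on which membership in $C$ depends only on the value of $\kappa$.*

(iii) *$K$ contains a compact $(\kappa,R)$-large class.*

PROOF. Split $R$ into infinite recursive sets $R^0$ and $R^1$.

(i) Let $p$ enumerate $R^1$ in increasing order. Put $R'=R^0$ and $\kappa'(z)=\mu^{s+1}(z\circ p)$. Let $\xi$ and a target $f$ into $P_{s+1}$ be given, and take $u$ from Lemma 2.5. The $m$-th bit of $f_0{}^\frown(u\oplus z)$ depends only on $z{\restriction}m$, and $m\le p(m)$. So there is $\xi'$ such that every $z$ following $\xi'$ on $R$ follows $\xi$ on $R^0$ and satisfies $z\circ p=f_0{}^\frown(u\oplus z)$. Apply largeness to $\xi'$ and the target $z\mapsto f(z)|s$. The resulting $z\in K$ has $\kappa'(z)=f(z)$ and $\kappa(z)=f(z)|s$, as required.

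(ii) It suffices to treat one fibre $\kappa^{-1}(a)$, and then to repeat the argument for the finitely many others. Put
$$K^0=\{z\in K:\kappa(z)=a\to z\notin C\},\qquad K^1=\{z\in K:\kappa(z)=a\to z\in C\}.$$
We claim that $K^i$ is $(\kappa,R^i)$-large for some $i$. If not, let $(\xi^0,f)$ and $(\xi^1,g)$ witness the two failures. Take $k$ from Lemma 2.6. Since $K$ is large, some $z\in K$ follows $\xi^0$ on $R^0$, follows $\xi^1$ on $R^1$, and has $\kappa(z)=k(z)$.

If $k(z)\ne a$, then $z$ lies in both $K^0$ and $K^1$, and $\kappa(z)$ equals one of $f(z),g(z)$. If $k(z)=a$, then $z$ lies in one of $K^0,K^1$, and $\kappa(z)$ equals both $f(z)$ and $g(z)$. Either case contradicts the choice of the witnesses.

(iii) Consider the following game, which produces $y,z\in2^\omega$. Player I opens with $y{\restriction}s$. In round $m$, player I plays $y(s+m)$. Then $z(m)$ is played, by I if $m\in R$ and by II otherwise. Player II wins if $z\in K$ and $\kappa(z)=\mu^s(y)$.

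Fix a strategy for I. For any $z$, feed it the bits of $z$ outside $R$ as the moves of II. Its answers define a function $\xi$ and a continuous map $z\mapsto y(z)$ with $y(z){\restriction}s$ constant. Whenever $z$ follows $\xi$ on $R$, the pair $(y(z),z)$ is a play according to the strategy. The map $z\mapsto\mu^s(y(z))$ is a target, so by largeness II wins one of these plays. Thus I has no winning strategy.

Games on $\omega$ with Borel payoff are determined (Martin [10]), so II has a winning strategy. Let $K'$ be the set of all $z$ arising in plays according to it. Then $K'\subseteq K$, and $K'$ is compact, being a continuous image of the space of moves of I. Given $\xi$ and a target $f$, take $u$ from Lemma 2.5. Player I can follow $\xi$ on $R$ while playing $y=f_0{}^\frown(u\oplus z)$. The outcome is a $z\in K'$ with $\kappa(z)=\mu^s(y)=f(z)$. So $K'$ is large. ⊣

PROOF OF THEOREM 2.2. Let $C_0,C_1,\dots$ list the arithmetical classes. The set $P_0$ has one element, so $K_0=2^\omega$ is $(\kappa^0,\omega)$-large for the constant map $\kappa^0$. At each step apply parts (i), (ii) and (iii) of Lemma 2.8, in that order. We obtain compact classes $K_0\supseteq K_1\supseteq\cdots$, effective maps $\kappa^s:2^\omega\to P_s$ and sets $R_s$ such that

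- $K_s$ is $(\kappa^s,R_s)$-large,
- $\kappa^t(z)|s=\kappa^s(z)$ for $z\in K_t$ and $s\le t$,
- for $e<t$ there is $W_{e,t}\subseteq P_t$ such that, for $z\in K_t$, we have $z\in C_e\iff\kappa^t(z)\in W_{e,t}$.

Constant maps are targets, so $\kappa^t$ maps $K_t$ onto $P_t$.

*Claim 1. If $C_e\in\Sigma_n$, then $W_{e,t}$ is $\le_n$-upward closed.*

First let $n\ge1$, and suppose that $a\le_nb$ with $a\in W_{e,t}$ and $b\notin W_{e,t}$. The map $f$ with value $b$ on $C_e$ and value $a$ elsewhere is a target. So some $z\in K_t$ has $\kappa^t(z)=f(z)$. Then
$$z\in C_e\iff f(z)\in W_{e,t}\iff z\notin C_e,$$
a contradiction.

Now let $n=0$ and $a_0=b_0$. Define $c\in P_t$ by $c_0=a_0$ and $c_m=\gamma_m(\bar c_{m-1})$ for $1\le m\le t$. Then $c\le_1a$ and $c\le_1b$. The preceding argument applies, with $n=1$, both to $C_e$ and to its complement. Hence $a$, $b$ and $c$ are all inside or all outside $W_{e,t}$. This proves the claim.

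For $x\in X$, the classes $\{z\in K_s:\kappa^s_0(z)=\alpha^s_0(x)\}$ are nonempty, compact and decreasing. Let $h(x)$ be the leftmost point of their intersection.

*Claim 2. $\kappa^s(h(x))=\alpha^s(x)$ for all $s$ and $x$.*

Put $z=h(x)$. We show by induction on $n$, for all $s$ simultaneously, that $\kappa^s(z)$ and $\alpha^s(x)$ agree in the coordinates $0,\dots,n$. For $n=0$ this holds by definition. Assume it for $n$, and put $a=\alpha^s(x)$ and $b=\kappa^s(z)$. We may suppose that $n+1\le s$.

By Lemma 2.4 there is $t\ge s$ with $\gamma_{n+1}(d_n(x){\restriction}t)|s=a_{n+1}$. Put $c=\kappa^t(z)$. The induction hypothesis gives $\bar c_n=d_n(x){\restriction}t$. Since $c\in P_t$, we get $a_{n+1}\sqsubseteq c_{n+1}|s=b_{n+1}$.

For the converse, consider the $\Sigma_{n+1}$ class $U=\{z':b_{n+1}\sqsubseteq\kappa^s_{n+1}(z')\}$. It contains $z$, so there is $C_e\in\Sigma_n$ with $z\in2^\omega\setminus C_e\subseteq U$. Take $t>e,s$. Then $\kappa^t(z)\notin W_{e,t}$, and $\alpha^t(x)\le_n\kappa^t(z)$ by the induction hypothesis. By Claim 1, $\alpha^t(x)\notin W_{e,t}$. Choose $z'\in K_t$ with $\kappa^t(z')=\alpha^t(x)$. Then $z'\notin C_e$, so $z'\in U$. As $\kappa^s(z')=a$, this says that $b_{n+1}\sqsubseteq a_{n+1}$. The claim follows.

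Now if $C_e\in\Sigma_n$ and $t>e$, the two claims give $h^{-1}(C_e)=(\alpha^t)^{-1}(W_{e,t})\in\mathcal S_n$. Conversely, for $s>n,i$, Claim 2 shows that $E_{n,i}$ is the preimage under $h$ of the $\Sigma_n$ class $\{z:\overline{\kappa^s_n(z)}(i)=1\}$. Finally, by Lemma 2.8(i), membership of $x$ in the sets $E_{0,i}$, $i<s$, is recorded at $s$ distinct positions of $h(x)$. Since every member of $\mathcal S_0$ is enumerated infinitely often, this gives the last assertion of the theorem. ⊣

**§3. A general limit lemma.** We first restate Theorem 2.2 in terms of numberings.

COROLLARY 3.1. *Let $(\mathcal S_n)$ be a countable hierarchy on a class $\mathcal A$, with $\mathcal S_0=\Sigma_0(\mathcal A)$. Then there is a numbering $\nu$ with $\Sigma_n(\mathcal A,\nu)=\mathcal S_n$ for all $n$.*

PROOF. Take $h$ from Theorem 2.2. Every $m$ determines a member $\{A:m\in h(A)\}$ of $\mathcal S_0$, and every member arises from infinitely many $m$. Likewise, every quantifier-free sentence defines a member of $\mathcal S_0$, and every member is defined by infinitely many of them. Matching the two gives a bijection $\nu$ with $A^\nu=h(A)$ for all $A\in\mathcal A$. ⊣

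In particular, a numbering can make any countable ideal of parameters available, at all levels at once, and add nothing else.

COROLLARY 3.2. *For every countable Turing ideal $I$ there is a numbering $\nu$ such that $\Sigma_n(2^\omega,\nu)=\bigcup_{Z\in I}\Sigma_n^Z$ for all $n$. This numbering is faithful on every class.*

PROOF. A directed union of hierarchies is a hierarchy, so Corollary 3.1 applies. ⊣

The next lemma is the usual iteration of Proposition 1.1. It relativizes to any oracle.

LEMMA 3.3. *Let $\mathcal A$ be any class. A property that is $n$-learnable on $\mathcal A$ by a partial recursive functional is $\Delta_{n+1}$ on $\mathcal A$. A property that is $\Delta_{n+1}$ on $\mathcal A$ is $n$-learnable there by a total recursive functional.*

PROOF. Where the limit exists, $\lim_sF_s(A)=v$ is equivalent to
$$\exists t\,\forall s\ge t\,\forall v'\ne v\ \neg(F_s(A)=v').$$
By induction, the graph of an $m$-fold limit of a partial recursive functional is $\Sigma_{m+1}$ on $\mathcal A$. This gives the first statement.

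For the second, Post's theorem turns the property into one that is $\Delta_2$ on $\{A^{(n-1)}:A\in\mathcal A\}$. By Proposition 1.1, its truth value is $\lim_s\Psi(A^{(n-1)},s)$ for a total recursive $\Psi$. If $Y'_t$ is the stage $t$ approximation to the jump of $Y$, then $\Psi(Y',s)=\lim_t\Psi(Y'_t,s)$. Removing the $n-1$ jumps in this way introduces $n-1$ further limits. ⊣

PROOF OF THEOREM 1.4. (a) Define $Z_0\le_TZ_1\le_T\cdots$, starting with $Z_0=\emptyset$. Given $Z_j$, consider all classes $B$ arithmetical in $Z_j$, and all $n$ and $k$. If $B$ is $n$-learnable on $\mathcal A$, choose a functional witnessing this. If $B$ is learnable on $\mathcal A$ with at most $k$ mind changes, choose such a learner. Each of these countably many continuous functionals is the restriction of a functional that is partial recursive in some oracle. Let $Z_{j+1}$ compute $Z_j$ and all these oracles. Let $I$ be the ideal generated by the $Z_j$, and take $\nu$ from Corollary 3.2.

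The implication (ii)⇒(i) is trivial, and (iii)⇒(ii) is Lemma 3.3. Assume (i). The class $B=\{A\in2^\omega:A^\nu\models\varphi\}$ is $n$-learnable on $\mathcal A$. By the choice of $\nu$, it is arithmetical in some $Z_j$. So it is $n$-learnable on $\mathcal A$ recursively in $Z_{j+1}$. By Lemma 3.3, both $B$ and its complement agree on $\mathcal A$ with $\Sigma_{n+1}^{Z_{j+1}}$ classes. These classes belong to $\Sigma_{n+1}(2^\omega,\nu)$, which proves (iii).

Suppose next that $\varphi$ is learnable on $\mathcal A^\nu$ with at most $k$ mind changes. Then $B$ has such a learner on $\mathcal A$ that is recursive in $Z_{j+1}$. For each binary string $\sigma$ of length at most $k+1$, let $U_\sigma$ be the set of $A\in\mathcal A$ on which the sequence of conjectures begins with $\sigma$, once "?" and immediate repetitions are deleted. This is the trace of a $\Sigma_1^{Z_{j+1}}$ class, so it is defined on the diagrams by a $\Sigma_1$-sentence $\psi_\sigma$. Our recursive learner keeps a string $\sigma$, initially empty, and replaces it by $\sigma i$ when it has verified $\psi_{\sigma i}$. It conjectures the last bit of $\sigma$, or "?" while $\sigma$ is empty. It uses finitely many sentences, and it passes through the same conjectures as the given learner.

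(c) Suppose that $\mathcal A$ is Stone compact. The identity map from the Stone topology to the Cantor topology on $\mathcal A$ is a continuous bijection from a compact space to a Hausdorff space, and hence a homeomorphism. So every definable subclass is clopen in the compact class $\mathcal A$, and therefore
$$\Sigma_n(\mathcal A)=\Sigma_0(\mathcal A)\qquad\text{for all }n.\tag{3}$$
We always have $\Sigma_0(\mathcal A)=\Sigma_0(\mathcal A,\nu)$. Thus, if $\nu$ is conservative, every sentence is equivalent on $\mathcal A^\nu$ to a quantifier-free one, and the limit property holds.

Suppose that $\mathcal A$ is closed but not Stone compact. Then the two topologies differ on $\mathcal A$, so there is a least $n$ with $\Sigma_n(\mathcal A)\ne\Sigma_0(\mathcal A)$. Take $U$ in the difference. By (H3), $U$ is open in $\mathcal A$, so it is learnable with one mind change. Apply Corollary 3.1 to the hierarchy given by
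$$\mathcal S_0=\mathcal S_1=\Sigma_0(\mathcal A),\qquad\mathcal S_{m+2}=\Sigma_m(\mathcal A).$$
The resulting numbering is conservative. The sentence that defines $U$ on the diagrams is learnable, but it is not $\Delta_2$, since $U\notin\mathcal S_2$.

(b) Let $\mathcal D=\bigcup_n\Sigma_n(\mathcal A)$. Put $\mathcal S_0=\Sigma_0(\mathcal A)$, and $\mathcal S_n=\mathcal D$ for $n\ge2$. Let $\mathcal S_1$ consist of the sets $N\setminus C$, where $N\in\mathcal S_0$ and $C\in\mathcal D$ is Stone compact. Definable subclasses of Stone compact classes are Stone compact, and (H1) and (H2) follow. The members of $\mathcal S_1$ are open in $\mathcal A$. By local compactness, every member of $\mathcal D$ is a union of Stone compact members. This gives (H3).

Only level 1 of (H4) needs an argument. Let $U_i=N_i\setminus C_i$ for $i=0,1$, and put $C=C_0\cup C_1$. By (3), applied to $C$, there are $M_i\in\mathcal S_0$ with $C_i=M_i\cap C$. On each atom of the algebra generated by $N_0,N_1,M_0,M_1$, each $U_i$ is empty, the complement of $C$, or everything. So $U_0$ and $U_1$ are comparable on each atom, and we reduce them by keeping the larger one there.

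Corollary 3.1 now gives a conservative $\nu$ such that every sentence is $\Delta_2$ on $\mathcal A^\nu$. By Proposition 1.1, $\mathcal A^\nu$ has the limit property. ⊣

EXAMPLE 3.4. Apply part (a) to $\mathcal A=2^\omega$. Then $\mathcal A^\nu$ is a perfect closed class on which the limit lemma holds for all sentences and all $n$. In contrast to (3), nothing collapses on it. For every $n$ there is a $\Sigma_{n+1}$ class whose complement is not $\boldsymbol\Sigma_{n+1}$. Since $\nu$ is faithful, some $\Sigma_{n+1}$-sentence is not $n$-learnable on $\mathcal A^\nu$.

EXAMPLE 3.5. The counterexample of [17, Proposition 3.5] is discrete, and hence locally compact in the Stone topology. By part (b), it acquires the limit property under a numbering that changes neither its learnable nor its definable subclasses.

For $\Sigma^1_1$ classes we can say which parameters the numbering has to supply. The first half of the next proposition is a parameter-free form of Theorem 1.3.

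PROPOSITION 3.6. *Let $\nu$ be given by Corollary 3.2 for the ideal of hyperarithmetical sets. Then* (i)–(iii) *of Theorem 1.4 are equivalent for every $\Sigma^1_1$ class $\mathcal A$. Conversely, if $\nu$ is any numbering that is faithful on $2^\omega$ and $(2^\omega)^\nu$ has the limit property, then $\nu$ computes every hyperarithmetical set.*

PROOF. Assume (i), and let $B=\{A:A^\nu\models\varphi\}$. Then $B$ is $\Delta^1_1$, so $\mathcal A\cap B$ and $\mathcal A\setminus B$ are $\Sigma^1_1$. By Lemma 3.3, each is separated from the other by a $\boldsymbol\Sigma_{n+1}$ class. By Theorem 1.3, the separating classes can be taken in $\Sigma_{n+1}(2^\omega,\nu)$. This proves (iii).

For the converse, recall that every hyperarithmetical set is recursive in a set $Z$ such that $\{Z\}$ is $\Pi^0_2$ [13, Chapter II]. The class $\{Z\}$ is closed, and hence learnable. By faithfulness and the limit property it belongs to $\Sigma_2(2^\omega,\nu)$, so it is $\Sigma^0_2$ relative to $\nu$. Being a singleton, it is then $\Pi^0_1$ relative to $\nu$, and so $Z\le_T\nu$. ⊣

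The next result shows that the numbering in (a) cannot always be conservative. It also shows that local compactness in (b) cannot be replaced by $\sigma$-compactness.

PROPOSITION 3.7. *There is a countable class $\mathcal A$ such that $\mathcal A^\nu$ fails the limit property for every conservative $\nu$.*

PROOF. Let $G$ be arithmetically Cohen generic, and let $\mathcal A$ consist of the finite sets and the finite variants of $G$. Every subclass of a countable class is learnable: fix an enumeration of the class, and answer according to the first member consistent with the data so far.

Suppose that $\nu$ is conservative and $\mathcal A^\nu$ has the limit property. Then the infinite members of $\mathcal A$ form a class in $\Sigma_2(\mathcal A,\nu)$. So $G$ lies in a definable, relatively closed $F\subseteq\mathcal A$ that contains no finite set. Some $\sigma\sqsubset G$ forces a sentence defining $F$. Thus $F$ contains every finite variant of $G$ that extends $\sigma$. These accumulate at the finite set $\sigma0^\omega$, a contradiction. ⊣

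We close with two results on what can be done without renumbering. Stone compactness passes to closed subclasses. The first result, which refines the diagonalization in [17, Proposition 3.5], identifies the weakest hypothesis of this kind under which Theorem 1.2 holds.

PROPOSITION 3.8. *Every relatively closed subclass of $\mathcal A$ has the limit property if and only if every sentence is $\Delta_2$ on $\mathcal A$.*

PROOF. The "if" part follows from Proposition 1.1. For the converse, suppose that some sentence is not $\Delta_2$ on $\mathcal A$. Then some $\varphi$ is not equivalent on $\mathcal A$ to a $\Sigma_2$-sentence. Definitions on finitely many clopen pieces can be combined. So, by compactness of $2^\omega$, there is $Z$ such that for no $e$ is $\varphi$ equivalent to a $\Sigma_2$-sentence on $\{A\in\mathcal A:Z{\restriction}e\sqsubset A\}$. Choose $A_e$ in this class at which $\varphi$ and the $e$-th $\Sigma_2$-sentence disagree.

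The class $\mathcal B=\mathcal A\cap(\{Z\}\cup\{A_e:e\in\omega\})$ is closed in $\mathcal A$, and all its members other than $Z$ are isolated. So one of $\varphi,\neg\varphi$ defines an open subclass of $\mathcal B$, and $\varphi$ is learnable on $\mathcal B$. By the choice of the $A_e$, it is not $\Delta_2$ there. ⊣

If $\nu$ is faithful on $2^\omega$, then, as in Example 3.4, some sentence is not $\Delta_2$ on $(2^\omega)^\nu$. By Proposition 3.8, no single numbering can therefore serve all classes in Theorem 1.4(a).

PROPOSITION 3.9. *In the space of closed subsets of $2^\omega$, the set of classes with the limit property is $\boldsymbol\Pi^1_1$-hard. In particular, it is not analytic.*

PROOF. Let $Q\subseteq2^\omega$ be countable and dense. By a theorem of Hurewicz [5, §27], the set of closed $Y\subseteq2^\omega$ with $Y\subseteq Q$ is $\boldsymbol\Pi^1_1$-complete. Put
$$X=2^\omega\times(\omega+1),\qquad O=2^\omega\times\omega,\qquad D=Q\times\{\omega\}.$$
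Define a hierarchy on $X$ as follows, where $N,N_0,N_1,N_2$ range over the clopen sets.

- $\mathcal S_0$ consists of the sets $N$.
- $\mathcal S_1$ consists of the sets $N\setminus F$ with $F\subseteq D$ finite.
- $\mathcal S_2$ consists of the sets that differ by a finite subset of $D$ from some $N_0\cup(N_1\cap O)\cup(N_2\cap D)$.
- $\mathcal S_n$, for $n\ge3$, is the Boolean algebra generated by $\mathcal S_2$.

Conditions (H1) and (H2) are clear. The members of $\mathcal S_1$ are open, and each member of $\mathcal S_2$ is the union of an open set and a subset of $D$. This gives (H3) for $\mathcal S_1$ and $\mathcal S_2$. It follows for differences of members of $\mathcal S_2$, and so for the higher levels. As for (H4), two members of $\mathcal S_1$ are comparable on each piece of a suitable finite clopen partition. Two members of $\mathcal S_2$ are comparable or disjoint on each piece of such a partition, apart from finitely many points of $D$, which can be allotted individually.

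Take $h$ from Theorem 2.2. It is continuous and injective, because $\mathcal S_0$ is the algebra of clopen sets. So $\mathcal A_Y=h(Y\times(\omega+1))$ is a closed class that depends continuously on $Y$.

If $Y\subseteq Q$, then $O$ and $D$ are complementary on $Y\times(\omega+1)$, so the traces of the members of $\mathcal S_2$ form a Boolean algebra. Every sentence is then $\Delta_2$ on $\mathcal A_Y$. If $y\in Y\setminus Q$, then every member of $\mathcal S_2$ has an open trace on $\{y\}\times(\omega+1)$, whereas $X\setminus O$ does not. The sentence corresponding to the open set $O$ is then learnable on $\mathcal A_Y$ but not $\Delta_2$ there. Hence $\mathcal A_Y$ has the limit property if and only if $Y\subseteq Q$. ⊣
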